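# Steering the Wild: Which Minimizers Can Lock-free Decentralized SGD Reach?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lock-free SGD converges even under an adversarial scheduler, but convergence theory does not say which minimizer of an overparameterized model it returns. We answer this question for the decentralized lock-free method of Chatterjee, Kungurtsev and Alistarh, which includes Hogwild!, in the limit of a small step size $\alpha$ near a manifold of minimizers. Under label noise, the limits of all executions with delay at most $U$ are exactly the solutions of a differential inclusion given by an explicit control problem.

There is a sharp threshold at $U\asymp\alpha^{-1/2}$. Below it, every scheduler yields the implicit bias of minibatch SGD. At a large constant multiple of it, write delays alone can drive the model along any prescribed path of a nondegenerately curved manifold, while the excess training loss stays $O(\alpha)$. In sparse regression, every scheduler below the threshold recovers the ground truth, and above it a scheduler can reach any interpolating solution.

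## 1 Introduction

Stochastic gradient descent (SGD) minimizes a loss $f:\mathbb R^d\to\mathbb R$ through the iteration
$$x_{k+1}=x_k-\alpha\,G(x_k,\xi_k),\tag{1}$$
where the samples $\xi_k$ are i.i.d. and $\mathbb E\,G(x,\xi)=\nabla f(x)$. In an overparameterized model the minimizers form a manifold $\Gamma$, and the test error depends on which point of $\Gamma$ is returned. Sequential SGD makes this choice by drifting along $\Gamma$ for about $\alpha^{-2}$ steps. Under label noise the drift is the gradient flow of the sharpness $\operatorname{tr}\nabla^2f$ (Li, Wang and Arora, 2022).

Hogwild! (Recht et al., 2011) runs (1) concurrently on shared memory, without locks. Chatterjee, Kungurtsev and Alistarh (2022) run it on each of $Q$ workers and average the local models in place while updates continue. Their aim is to add parallelism without losing the generalization of small batches, and they argue heuristically that asynchrony even improves it. Their theory bounds gradient norms, which cannot tell the points of $\Gamma$ apart. This leaves open how much asynchrony the method tolerates before it selects a different minimizer, and what it can select afterwards.

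A lock-free algorithm has one execution for each scheduler. We treat all schedulers at once, including those that see the samples.

1. **All limits.** Every limit has its drift in a compact convex set $\mathcal D(x)$. Under label noise, every solution of $\dot x\in\mathcal D(x)$ is produced by some scheduler (Theorem 4.1).
2. **A sharp threshold.** The scheduler has no influence if $U\sqrt\alpha\to0$. Otherwise it has influence wherever label-noise SGD has a nonzero drift (Theorem 4.2).
3. **Steering.** We give a necessary and sufficient condition for large delays to allow motion in every tangent direction. For lock-free writes, curvature of $\Gamma$ and noise in every coordinate suffice (Theorem 4.3).
4. **Generalization.** In sparse regression the threshold separates exact recovery from arbitrarily large test error (Theorem 6.1).

| Delay bound | Time scale in steps | Excess loss | Limits under label noise |
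|---|---|---|---|
| $U\ll\alpha^{-1/2}$ | $\alpha^{-2}$ | $O(\alpha)$ | Only the gradient flow of $\operatorname{tr}\nabla^2f$ |
| $U\asymp\alpha^{-1/2}$ | $\alpha^{-2}$ | $O(\alpha)$ | Inclusion given by stochastic control |
| $\alpha^{-1/2}\ll U\ll\alpha^{-1}$ | $\alpha^{-3}U^{-2}$ | $O(\alpha^2U^2)$ | Inclusion given by deterministic control |

*Table 1: The three regimes.*

The threshold has a simple origin. Up to $U$ updates have been computed but not yet written. If the choice of these updates depends on the samples, their sum can be of order $\alpha U$ instead of $\alpha\sqrt U$. It then competes with the fluctuations of order $\sqrt\alpha$ that cause the drift. With a budget of $\mathsf T$ steps and the usual choice $\alpha=\mathsf T^{-1/2}$, the threshold is $\mathsf T^{1/4}$. For sample-independent delays, linear speedup is known up to $U\asymp\mathsf T^{1/2}$ (Lian et al., 2015).

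## 2 System and Optimization Model

| Notation | Description |
|---|---|
| $Q,\ U,\ K$ | Number of workers, delay bound, averaging period |
| $v^q_k,\ g^q_k$ | Snapshot and gradient of worker $q$ at tick $k$ |
| $\bar g_k,\ \bar v_k,\dots$ | Averages over the workers |
| $g[S]$ | The vector $g$ with coordinates outside $S$ set to zero |
| $H,\ \Sigma$ | Hessian and gradient covariance at $x\in\Gamma$ |
| $P,\ \Pi$ | Tangent and normal projections at $x\in\Gamma$ |

*Table 2: Notation.*

**Samples.** The sample $\xi$ takes finitely many values, with probabilities $\pi_\xi>0$. The functions $f$ and $G(\cdot,\xi)$ are smooth, and $\mathbb E\,G=\nabla f$. Let $\mathbf G_x$ be the matrix with columns $G(x,\xi)$, and let $\nu(\xi)=\mathbf 1_\xi-\pi$. Then $G(x,\xi)=\nabla f(x)+\mathbf G_x\nu(\xi)$. Partial backpropagation over a random block, rescaled to be unbiased, is covered by including the block in $\xi$.

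**Manifold of minimizers.** $\Gamma$ is a connected smooth embedded manifold of local minimizers, and $\operatorname{rank}H=d-\dim\Gamma$ on it. All workers start at $x_0\in\Gamma$.

**Label noise.** By label noise we mean that $\Sigma=\sigma^2H$ on $\Gamma$ for some $\sigma>0$. This holds for interpolating least squares with labels perturbed by $\pm\sigma$, and it implies $P\Sigma=0$. We assume it only where stated.

Let $\Phi(x)$ be the limit of the gradient flow of $f$ started at $x$. Near $\Gamma$ this map is smooth (Falconer, 1983) and satisfies $\partial\Phi\,\nabla f=0$. On $\Gamma$ we have $\partial\Phi=P$ (Li et al., 2022). Differentiating $\partial\Phi\,\nabla f=0$ twice gives, on $\Gamma$,
$$\partial^2\Phi[y,Hy]=-\tfrac12P\,\nabla^3f[y,y]\qquad(y\in\mathbb R^d).\tag{2}$$
We write $\partial^2\Phi[\Sigma]=\sum_{ij}\Sigma_{ij}\partial_{ij}\Phi$ and
$$b_0(x)=\tfrac1{2Q}\,\partial^2\Phi(x)[\Sigma].$$
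If $P\Sigma=0$, then $\Sigma=HY+YH$ for a symmetric $Y$, so $b_0$ is tangent by (2). Under label noise, $b_0=-\frac{\sigma^2}{4Q}\nabla_\Gamma\operatorname{tr}H$.

## 3 Algorithm

Time advances in ticks $k=0,1,\dots$, and $0\le U<K$.

> **Algorithm 1: tick $k$ on worker $q$, with shared model $x^q$.**
>
> *Updater process.*
> 1. Read a snapshot $v_k^q$ of $x^q$.
> 2. Draw a fresh sample $\xi_k^q$ and compute $g_k^q=G(v_k^q,\xi_k^q)$.
> 3. Add $-\alpha g_k^q$ to $x^q$ in place.
>
> *Averaging process, when $K$ divides $k$.*
>
> 4. Add the correction $\bar v_k-v_k^q$ to $x^q$ in place.

For $Q=1$ this is Hogwild!, and for $U=0$ it is local SGD.

**Scheduler.** The scheduler decides when each coordinate in steps 3 and 4 is written. All these writes occur after the reads of tick $k$ and before those of tick $k+U+1$, so $U+1$ updater processes per worker suffice. Reads are instantaneous but can see half-written updates. The scheduler may use private randomness and everything that has happened so far. It cannot see future samples.

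**Write order.** At every read, the unwritten coordinates of a gradient form a set in a fixed family $\mathcal S$, which contains the empty and the full set. There are three main cases.

- *Atomic writes:* $\mathcal S$ contains only these two sets.
- *Left-to-right writes,* as in Chatterjee et al.: $\mathcal S$ consists of the suffixes.
- *Unordered writes:* $\mathcal S$ contains all sets.

We call a schedule **open-loop** if the write times of each gradient depend only on its own sample and on random numbers drawn before training. Such a schedule never looks at the model.

## 4 Convergence Theory

**Scaling.** Fix $Q$ and let $\alpha\to0$, with $U$ and $K$ depending on $\alpha$. Put
$$\varepsilon=\sqrt\alpha+\alpha U,\qquad \kappa=\lim\frac{\sqrt\alpha}{\varepsilon},\qquad c=\lim\frac{\alpha U}{\varepsilon}=1-\kappa .$$
Thus $c/\kappa=\lim U\sqrt\alpha\in[0,\infty]$. We assume that these limits exist, that $\alpha K\to0$, and that $U/K\to0$ if $c>0$. We follow the process
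$$X^\alpha(t)=v^1_{\lfloor t/(\alpha\varepsilon^2)\rfloor}.$$

**Virtual iterate and backlog.** Let $S^q_{k,l}$ be the set of coordinates of $g_l^q$ that are unwritten at the reads of tick $k$. Define
$$z_k=x_0-\alpha\sum_{l<k}\bar g_l,\qquad a_k^q=\alpha\sum_{l=k-U}^{k-1}g_l^q[S^q_{k,l}].$$
At an averaging tick $s$, all earlier corrections are complete and sum to zero over the workers. Hence $\bar v_s=z_s+\bar a_s$. For $s+U<k\le s+K$, the snapshot $v_k^q$ equals $\bar v_s$ plus the gradient writes made on worker $q$ since the reads of tick $s$. Therefore
$$v_k^q-z_k=a_k^q-a_s^q+\bar a_s-\alpha\sum_{l=s}^{k-1}(g_l^q-\bar g_l).\tag{3}$$
For $s<k\le s+U$, the unwritten part of $\bar v_s-v_s^q$ must be subtracted from the right side.

**Delay patterns.** A pattern $\varphi$ assigns to each sample value $\xi$ a probability distribution $\varphi(\cdot\mid\xi)$ on $\mathcal S$. Let $\Psi$ be the polytope of patterns, and define
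$$B_x\varphi=\sum_{\xi,S}\pi_\xi\,\varphi(S\mid\xi)\,G(x,\xi)[S].$$
This is the mean unwritten part of a gradient. For $u=(\varphi^q,\psi^q)_{q\le Q}\in\Psi^{2Q}$, put
$$e^q_x(u)=c\,B_x(\varphi^q-\psi^q+\bar\psi).$$
As in (3), $\varphi^q$ describes the current backlog and $\psi^q$ the backlog at the last averaging.

**The control problem.** Fix $x\in\Gamma$, and let $W$ be a Brownian motion with the covariance of $\nu(\xi)$. A control is a progressively measurable $\Psi^{2Q}$-valued process on any filtered space carrying $W$. It drives a state in the normal space:
$$d\zeta=-H\big(\zeta+\bar e_x(u_t)\big)\,dt-\frac{\kappa}{\sqrt Q}\,\Pi\mathbf G_x\,dW,\qquad\zeta_0=0.\tag{4}$$
Define
$$\beta_x(\zeta,u)=\kappa^2b_0(x)+\frac1Q\sum_q\partial^2\Phi(x)\big[e_x^q(u),\,H(\zeta+e_x^q(u))\big],$$
$$h(x,\theta)=\lim_{T\to\infty}\frac1T\sup_u\,\mathbb E\int_0^T\langle\theta,\beta_x(\zeta_t,u_t)\rangle\,dt,$$
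$$\mathcal D(x)=\{b:\ \langle\theta,b\rangle\le h(x,\theta)\text{ for all }\theta\in\mathbb R^d\}.$$
By Lemma A.1 the limit exists, and $\mathcal D(x)$ is nonempty, compact, convex and locally Lipschitz in $x$.

**Theorem 4.1 (All limits).** *Let $\mathcal C\subset\Gamma$ be compact, with $x_0$ in its relative interior and with relative boundary $\partial\mathcal C$.*

*(a) For any schedulers there are stopping times $\rho^\alpha\in[0,\infty]$ such that the pairs $(X^\alpha(\cdot\wedge\rho^\alpha),\rho^\alpha)$ are tight. Every limit $(X,\rho)$ has continuous paths in $\mathcal C$, has $X(\rho)\in\partial\mathcal C$ if $\rho<\infty$, and satisfies*
$$X(t)=x_0+\int_0^{t\wedge\rho}b_s\,ds+M_t,\qquad b_s\in\mathcal D(X(s)).\tag{5}$$
*Here $M$ is a continuous martingale with bracket $\frac{\kappa^2}{Q}\int_0^{t\wedge\rho}P\Sigma P(X(s))\,ds$. Before $\rho^\alpha$, on bounded time intervals, all workers agree up to $o(1)$, and at each tick $f(v^q_k)-f(x_0)=O(\varepsilon^2)$ in probability.*

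*(b) Suppose that $\kappa P\Sigma=0$ on $\Gamma$, so that $M=0$. Let $\gamma:[0,t_1]\to\Gamma$ be Lipschitz, with $\gamma(0)=x_0$ and $\dot\gamma\in\mathcal D(\gamma)$ almost everywhere. Then for some schedulers $X^\alpha\to\gamma$ uniformly in probability.*

*(c) For general noise and any continuous selection $b(t,x)\in\mathcal D(x)$, there are schedulers all of whose limits satisfy (5) with $b_s=b(s,X(s))$.*

**Theorem 4.2 (Threshold).**

*(a) Let $U\sqrt\alpha\to0$, and suppose that the solution of*
$$dX=b_0(X)\,dt+Q^{-1/2}P\,\mathbf G_X\,dW,\qquad X(0)=x_0,\tag{6}$$
*exists in $\Gamma$ for all time. Then $X^\alpha$ converges to it in law, for every choice of schedulers.*

*(b) Under label noise, if $c>0$ and $b_0(x)\ne0$, then $\mathcal D(x)$ has more than one point. This holds even for atomic writes.*

Equation (6) is the limit found by Li et al. (2022) for SGD with minibatches of size $Q$.

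To describe what large delays allow, let
$$E(x)=\operatorname{span}\{G(x,\xi)[S]:\ \xi\text{ a sample value},\ S\in\mathcal S\}.$$
Call $x\in\Gamma$ **steerable** if for each tangent vector $\theta\neq0$ there is $y\in E(x)$ with $\nabla^3f(x)[\theta,y,y]<0$.

**Theorem 4.3 (Steering).**

*(a) Suppose that $P\Sigma=0$ on $\Gamma$, and let $\mathcal C_0$ be a compact set of steerable points. There are $C_0,V>0$ with the following property. If $\lim U\sqrt\alpha\ge C_0$, then every $V$-Lipschitz path $\gamma:[0,t_1]\to\mathcal C_0$ starting at $x_0$ is the limit of $X^\alpha$ under open-loop schedules.*

*(b) Under label noise, if $x$ is not steerable, then some tangent $\theta\ne0$ satisfies $\langle\theta,b\rangle\le0$ for all $b\in\mathcal D(x)$, whatever the value of $c$.*

*(c) Suppose that writes are left-to-right or unordered, and that $\Sigma_{ii}(x)>0$ for all $i$. If the second fundamental form of $\Gamma$ at $x$ satisfies $\mathrm{II}(\theta,\cdot)\neq0$ for every tangent $\theta\ne0$, then $x$ is steerable.*

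The proofs are in Appendices A and B.

**Local scalability.** Theorem 4.3(a) moves the model a fixed distance in $O(\alpha^{-3}U^{-2})$ ticks. Since $\mathcal D$ is locally bounded, Theorem 4.1(a) shows that no scheduler is faster by more than a constant factor.

**The effect of averaging.** In-place averaging can increase the scheduler's influence, because a backlog present at an averaging tick is recorded in the correction. Consider label noise, atomic writes and $\kappa=0$. Let $\Gamma$ have codimension one, with nonzero Hessian eigenvalue $\lambda$. Then $B_x\Psi$ is an interval $[-\varrho,\varrho]$ of the normal line, and Appendix B shows that
$$\mathcal D(x)=-\tfrac12\nabla_\Gamma\lambda\cdot\begin{cases}[0,\varrho^2],&Q=1,\\ [0,4\varrho^2],&Q\text{ even}.\end{cases}\tag{7}$$

## 5 Related Work

The virtual iterate comes from perturbed iterate analysis (Mania et al., 2017) and underlies elastic consistency (Nadiradze et al., 2021). Alistarh, De Sa and Konstantinov (2018) analyze lock-free SGD against a scheduler that sees the samples. Recent work treats data-dependent delays (Dahan et al., 2026) and delayed in-place averaging (Maziane et al., 2026). These results concern optimization error.

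The drift along minimizers was studied by Blanc et al. (2020) and Damian et al. (2021). The closest works to ours are Li et al. (2022), who derive (6), and Gu et al. (2023), who treat synchronous local SGD, including the case $\alpha K\asymp1$. Neither has a scheduler, and each obtains a single limit. Like them, we use Katzenberger's (1991) idea of tracking $\Phi$.

Asynchrony has been linked to generalization through algorithmic stability (Regatti et al., 2019) and through the linear stability of a minimum under a fixed delay (Giladi et al., 2020). Wang and Johansson (2026) study worker disagreement as a regularizer in a linearized model. Shumailov et al. (2021) attack training by reordering the data. Our scheduler is more restricted: the sample stream stays i.i.d., and every gradient is applied exactly once and unaltered.

Averaging a fast controlled variable into a differential inclusion is an idea from singularly perturbed control (Gaitsgory, 1992; Borkar and Gaitsgory, 2007). That zero-mean perturbations of the query point create a drift through $\nabla^3f$ is also known; see Orvieto et al. (2022). Our contribution is to identify the control problem that lock-free executions realize, prove the correspondence in both directions, and determine when it allows steering.

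## 6 Generalization Discussion

Consider the quadratically parameterized regression model of Li et al. (2022). The parameter is $x=(x^+,x^-)\in\mathbb R^{2\ell}$, and the predictor is $w(x)=(x^+)^2-(x^-)^2$, with entrywise squares. The loss is
$$f(x)=\tfrac1{2m}\,|Aw(x)-Aw^*|^2,\qquad A\in\mathbb R^{m\times\ell},\quad 1\le m<\ell .$$
A sample is a uniform row of $A$ with its label perturbed by $\pm\sigma$. Assume that any $m$ columns $A^j$ are independent and that $Aw^*\ne0$. Take $\Gamma=\{x>0:Aw(x)=Aw^*\}$.

Assume also that $w^*$ is the unique minimizer of $\sum_j|A^j|^2|w_j|$ subject to $Aw=Aw^*$. For a Gaussian design and an $s$-sparse $w^*$, this holds with probability $1-e^{-\Omega(m)}$ once $m\ge Cs\log\ell$ (Li et al., 2022, Section 6). For isotropic inputs the test error is $|w-w^*|^2$.

**Theorem 6.1.** *Let writes be left-to-right or unordered, and put $w^\alpha(t)=w(v^1_{\lfloor t/\alpha^2\rfloor})$.*

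*(a) If $U\sqrt\alpha\to0$, then under every choice of schedulers $w^\alpha(t)$ converges in probability to the same deterministic $w(t)$. Moreover, $w(t)\to w^*$ as $t\to\infty$.*

*(b) Let $t>0$, and let $w^\circ$ be any solution of $Aw=Aw^*$. There is $C$ such that, if $U\ge C/\sqrt\alpha$, some open-loop schedules give $w^\alpha(t)\to w^\circ$, with training loss $O(\alpha)$, in probability.*

The solutions $w^\circ$ form an unbounded affine space, so the test error in (b) can be made arbitrarily large. The training loss obeys the same $O(\alpha)$ bound in both parts.

This answers, in the regime studied, the question of whether asynchrony helps generalization. Below the threshold it has no effect at leading order. Above it, the effect depends on the schedule. A schedule can accelerate flattening by a factor of order $\alpha U^2$, as in (7), or override it, as in Theorem 6.1(b).

## 7 Conclusion

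We characterized the slow motions of lock-free decentralized SGD over all schedulers with a given delay bound. Its implicit bias is independent of the scheduler when $U=o(\alpha^{-1/2})$, and this range cannot be enlarged.

The results are asymptotic. They assume a start on $\Gamma$, workers of equal speed and $\alpha K\to0$. They describe which executions are possible, and make no claim about which ones a given GPU typically produces.

## Appendix A: Convergence Theory

### A.1 The Proof Overview

We cut the run into epochs. An epoch is long enough for the normal fluctuations to forget their starting value, and short enough for the position on $\Gamma$ to be almost constant. Within an epoch, every scheduler induces a control, and every piecewise constant control is induced by a scheduler. Summing the displacements over epochs gives the theorem.

**Localization.** Multiply $f$ and $G-\nabla f$ by a smooth cutoff equal to one near $\mathcal C$. Extend $\Phi$ from a neighborhood of $\mathcal C$ to a smooth map of compact support. All these functions and their derivatives are now bounded, and
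$$\partial\Phi(v)\nabla f(v)=O(|v-x|^3)\qquad(x\in\mathcal C,\ v\in\mathbb R^d).\tag{8}$$
By (3) and the sentence after it, $|v_k^q-z_k|\le C\alpha K$ always. We show in A.4 that, with probability tending to one, the stopped run never sees the modification.

**Cells and epochs.** Fix $\delta\in(0,1]$ with $\delta\|H\|\le1$ on $\mathcal C$, and an integer $N$ with $T=N\delta\ge1$. A *cell* consists of $K\lceil\delta/(\alpha K)\rceil$ ticks. An *epoch* consists of $N$ cells, or $n$ ticks, so $\alpha n\to T$.

**Conventions.** Constants $C$ do not depend on $T,\delta,\alpha$ or the scheduler. Constants $C_T$ may depend on $T$ and $\delta$. Both may depend on the order $p$ of a moment norm $\|\cdot\|_p$. Terms $o(1)$ vanish as $\alpha\to0$ for fixed $T,\delta$, uniformly in the base point, the epoch and the scheduler. The $\sigma$-field $\mathcal F_k$ contains everything up to the reads of tick $k$. The samples of tick $k$ are independent of it, and $\bar\nu_k=Q^{-1}\sum_q\nu(\xi_k^q)$.

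### A.2 The Control Problem

Let $V_T(x,\theta)=\sup_u\mathbb E\int_0^T\langle\theta,\beta_x(\zeta_t,u_t)\rangle dt$.

**Lemma A.1.** *The limit $h$ exists. On $\mathcal C$,*
$$|V_T/T-h|\le C|\theta|/T,\qquad |h(x,\theta)-h(x',\theta)|\le C|\theta|\,|x-x'|.$$
*The set $\mathcal D(x)$ is nonempty, compact and convex, with support function $h(x,\cdot)$.*

*Proof.* From a normal initial value $\zeta_0$, the solution of (4) is
$$\zeta_t=e^{-tH}\zeta_0-\int_0^te^{-(t-s)H}\Pi\big(H\bar e_x(u_s)\,ds+\kappa Q^{-1/2}\mathbf G_x\,dW_s\big).$$
On $\mathcal C$ the nonzero eigenvalues of $H$ are bounded away from zero. So $e^{-tH}\Pi$ and its Lipschitz constant in $x$ are at most $Ce^{-\lambda_0t}$ for some $\lambda_0>0$. For a fixed control and $\zeta_0=0$, it follows that $\zeta_t$ is bounded and Lipschitz in $x$ in $L^2$, uniformly in $t$.

The function $\beta_x$ is affine in $\zeta$, with bounded coefficients that are Lipschitz in $x$. Hence $V_T/T$ is $C|\theta|$-Lipschitz in $x$. Also, replacing the initial value $0$ by $\zeta_0$ changes the total reward by at most $C|\theta||\zeta_0|$.

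Splitting a control at time $T$, and conversely concatenating two independent controls, now gives
$$|V_{T+T'}-V_T-V_{T'}|\le C|\theta|.$$
This yields the limit and its rate. Finally, $h(x,\cdot)$ is finite and sublinear, so it is the support function of $\mathcal D(x)$. ∎

The discrete version of (4) over one epoch is
$$\zeta_{k+1}=\zeta_k-\alpha H(\zeta_k+\bar e_x(u_k))-\kappa\sqrt\alpha\,\Pi\mathbf G_x\bar\nu_k,\qquad\zeta_0=0.\tag{9}$$
Controls may be randomized but must not anticipate the samples. Put $\mathbf b_x(u)=\frac1n\sum_{k<n}\mathbb E\,\beta_x(\zeta_k,u_k)$.

**Lemma A.2.** *There is $\eta=C(1/T+\sqrt\delta)+o(1)$ such that, for $x,x'\in\mathcal C$:*

1. *Every control satisfies $\operatorname{dist}(\mathbf b_x(u),\mathcal D(x))\le\eta$.*
2. *Every $b\in\mathcal D(x)$ is within $\eta$ of $\mathbf b_x(u)$ for some control that is constant on cells.*
3. *Every control satisfies $|\mathbf b_x(u)-\mathbf b_{x'}(u)|\le C|x-x'|$.*

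*Proof.* Item 3 follows as in Lemma A.1. For the others, consider the *cell problem*
$$\zeta'_{i+1}=\zeta'_i-\delta H(\zeta'_i+\bar e_x(u'_i))-\kappa\Pi\mathbf G_x\omega_i,\qquad\zeta'_0=0,$$
with mean velocity $N^{-1}\sum_{i<N}\mathbb E\,\beta_x(\zeta'_i,u'_i)$. The control $u'_i$ is chosen before $\omega_i$ is revealed. When comparing with (4), cells are time intervals of length $\delta$, and $\omega_i$ is the increment of $W/\sqrt Q$ over cell $i$. When comparing with (9), $\omega_i$ is the sum of $\sqrt\alpha\,\bar\nu_k$ over cell $i$.

Each state is an exponentially weighted sum of noise terms plus an exponentially weighted sum of control terms. The noise part of the original state is within $C\sqrt\delta+o(1)$ in $L^2$ of the noise part of $\zeta'$ at the neighboring cell boundaries. For a control that is constant on cells, the control parts differ by at most $C\delta+o(1)$. Such a control therefore has the same mean velocity in both problems, up to $C\sqrt\delta+o(1)$.

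Given a general control $u$, draw independent uniform times $\tau_i$ in the cells. Set $u'_{i+1}=u_{\tau_i}$, with $u'_0$ arbitrary. This is admissible for the cell problem. Condition on the original process. The control part of $\zeta'_i$, namely
$$-\delta\sum_{l<i}(I-\delta H)^{i-1-l}H\bar e_x(u'_l),$$
then has variance at most $C\delta$. Its mean is within $C\delta+o(1)$ of the original control part, because each control value has moved by at most two cells. Hence
$$\mathbb E|\zeta'_{i+1}-\zeta_{\tau_i}|\le C\sqrt\delta+o(1).$$
So $\mathbb E\,\beta_x(\zeta'_{i+1},u'_{i+1})$ equals the original mean velocity on cell $i$ up to the same error. The first and last cells contribute at most $C/N\le C\delta$.

Thus, for $|\theta|=1$, the optimal mean rewards of (4) and (9) are each within $C\sqrt\delta+o(1)$ of that of the corresponding cell problem. The two cell problems differ only in the law of $\omega_i$. By the central limit theorem and bounded second moments, these laws are at Wasserstein-1 distance $o(1)$. The value functions in the $N$-step Bellman recursion are Lipschitz in $\zeta'$, uniformly in $x$ and $\theta$. Backward induction shows that the two values differ by $o(1)$.

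By Lemma A.1, $\sup_u\langle\theta,\mathbf b_x(u)\rangle$ is therefore within $C(1/T+\sqrt\delta)+o(1)$ of $h(x,\theta)$. This holds whether the supremum runs over all controls or over those constant on cells. Item 1 follows. The velocities of randomized controls constant on cells form a convex set, so separation gives item 2. ∎

### A.3 One Epoch of the Algorithm

Put $X_j=\Phi(z_{jn})$ and $r_j=(z_{jn}-X_j)/\varepsilon$. Let $J$ be the first $j$ with $X_j\notin\mathcal C$ or $|r_j|>\varepsilon^{-0.1}$, and let $\mathbf 1_j=\mathbf 1\{j<J\}$. Within epoch $j$, all matrices are evaluated at $x=X_j$, and
$$\hat z_k=\Pi(z_k-x)/\varepsilon,\qquad\hat e_k^q=(v_k^q-z_k)/\varepsilon .$$

**Lemma A.3.** *For $p\ge2$, small $\alpha$ and $jn\le k\le(j+1)n$,*
$$\|\mathbf 1_jr_{j+1}\|_p\le C,\qquad\|\mathbf 1_j\hat e^q_k\|_p\le Cc+o(1),\qquad\big\|\mathbf 1_j\max_k|z_k-x|\big\|_p\le C_T\varepsilon .$$
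*Moreover, on $\{j<J\}$ and up to an error $o(1)$ in $L^p$,*
$$\hat z_k=(I-\alpha H)^{k-jn}\Pi r_j-\sum_{l=jn}^{k-1}(I-\alpha H)^{k-1-l}\Big(\frac\alpha Q\sum_qH\hat e_l^q+\frac\alpha\varepsilon\Pi\mathbf G_x\bar\nu_l\Big).\tag{10}$$

*Proof.* Let $\mu=\sup_j\|\mathbf 1_jr_j\|_p\le\varepsilon^{-0.1}$. Let $Y$ be the supremum of $\|\mathbf 1_j(v_k^q-X_j)\|_p$ over all epochs, their ticks and all workers. It is finite because $G$ is bounded.

Split each gradient into $\nabla f(v)$ and a bounded martingale difference. On $\{j<J\}$ we have $|\nabla f(v)|\le C|v-X_j|$. By Burkholder's inequality, the last term of (3) has norm at most $C(\alpha\sqrt K+\alpha KY)$ on this event. The backlogs are at most $C\alpha U$. An unwritten correction obeys the same bounds, by (3) for the previous round and $\mathbf 1_j\le\mathbf 1_{j-1}$. Hence
$$\|\mathbf 1_j(v_k^q-z_k)\|_p\le C(\alpha U+\alpha\sqrt K+\alpha KY).\tag{11}$$
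The same splitting gives
$$\|\mathbf 1_j(z_k-x)\|_p\le\varepsilon\mu+C_T\sqrt\alpha+C\alpha\sum_{l=jn}^{k-1}\max_q\|\mathbf 1_j(v_l^q-x)\|_p .$$
Gronwall's inequality yields $Y\le C_T(\varepsilon(1+\mu)+\alpha KY)$. Since $\alpha K\to0$, we get $Y\le C_T\varepsilon(1+\mu)\le C_T\varepsilon^{0.9}$, for every $p$.

In the recursion for $z_k$, substitute
$$\nabla f(v)=H(v-x)+O(|v-x|^2),\qquad\mathbf G_v=\mathbf G_x+O(|v-x|).$$
The second remainder enters through a martingale sum. Using the bound on $Y$ with exponent $2p$, we obtain (10) with error $C_T\varepsilon^{0.8}$. Since $\Phi(z)=x+P(z-x)+O(|z-x|^2)$, we also have $r_{j+1}=\hat z_{(j+1)n}$ up to the same error.

The weights in (10) decay exponentially on the normal space. Together with (11), this gives
$$\|\mathbf 1_jr_{j+1}\|_p\le e^{-\lambda_0}\mu+C+C_T\alpha K(1+\mu)+o(1).$$
As $r_0=0$ and $\mathbf 1_{j+1}\le\mathbf 1_j$, it follows that $\mu\le C$ and $Y\le C_T\varepsilon$ for small $\alpha$. This proves the first bound. The second follows from (11) and $\alpha\sqrt K/\varepsilon\le\sqrt{\alpha K}$. The third follows from Doob's inequality. ∎

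An adapted control $u$ **represents** epoch $j$ if, for every $q$,
$$\frac1n\sum_{k=jn}^{(j+1)n-1}\big\|\mathbf 1_j\big(\hat e_k^q-e_x^q(u_k)\big)\big\|_4=o(1).$$

**Lemma A.4.** *Under any scheduler, some control represents epoch $j$. Conversely, any adapted control that is constant on cells represents epoch $j$ under a suitable scheduler. If the control is drawn before training, that schedule is open-loop.*

*Proof.* Among the $U$ gradients of worker $q$ preceding tick $k$, let $N_\xi$ have sample $\xi$. Let $N_{S,\xi}$ of these have unwritten set $S$. If $k<U$, pad the list with fictitious independent samples having $S=\varnothing$. Define
$$\varphi_k^q(S\mid\xi)=N_{S,\xi}/N_\xi,$$
with an arbitrary fixed distribution if $N_\xi=0$.

The counts $N_\xi$ do not depend on the scheduler, and $\|N_\xi-U\pi_\xi\|_p\le C\sqrt U$. On $\{j<J\}$, each of these gradients equals $G(x,\xi)+o(1)$ in $L^p$. Since $\alpha\sqrt U=o(\varepsilon)$,
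$$a_k^q/\varepsilon=c\,B_x\varphi_k^q+o(1)\quad\text{in }L^p .$$
The last term of (3) is $o(\varepsilon)$ by the proof of Lemma A.3. Take $u_k=(\varphi_k^q,\varphi_s^q)_q$, where $s$ is the last averaging tick before $k$ (with $u_0$ arbitrary). Then $\hat e_k^q=e_x^q(u_k)+o(1)$, except on the first $U$ ticks of each round. On those ticks the error is at most $Cc+o(1)$, and $cU/K\to0$. So $u$ represents the epoch.

Conversely, let the control in the current cell be $(\varphi^q,\psi^q)_q$. For a gradient on worker $q$ with sample $\xi$, draw a set $S$ independently. Use the law $\psi^q(\cdot\mid\xi)$ during the $U$ ticks preceding an averaging tick, and $\varphi^q(\cdot\mid\xi)$ otherwise. Write the complement of $S$ at once, and hold $S$ as long as allowed. Write corrections at once.

Given the start of the cell, the pairs $(\xi,S)$ are independent. The same concentration bound gives $a_s^q/\varepsilon=cB_x\psi^q+o(1)$ at averaging ticks inside the cell. It also gives $a_k^q/\varepsilon=cB_x\varphi^q+o(1)$ for $s+U<k\le s+K-U$. The remaining ticks, including the first round of each cell, form a fraction $O(U/K)+o(1)$, and we conclude as before. If the control is known in advance, the sets $S$ for every tick and sample value can be drawn in advance too. ∎

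An epoch lasts $\Delta=\varepsilon^2\alpha n$ units of slow time. Write
$$X_{j+1}-X_j=\Delta\,b_j+m_j,$$
where $b_j$ is $\mathcal F_{jn}$-measurable and $\mathbb E[m_j\mid\mathcal F_{jn}]=0$.

**Lemma A.5.** *Let $u$ represent epoch $j$, and compute $\mathbf b_x(u)$ conditionally on $\mathcal F_{jn}$. Then*
$$\|\mathbf 1_j(b_j-\mathbf b_x(u))\|_2\le C/T+o(1),\qquad\Big\|\mathbf 1_j\Big(m_j+\alpha P\mathbf G_x\sum_k\bar\nu_k\Big)\Big\|_4\le C_T\varepsilon^2 .$$

*Proof.* We work on $\{j<J\}$, with errors measured in $L^p$. Expand (8) around $z_k$ and use Lemma A.3:
$$-\partial\Phi(z_k)\nabla f(v_k^q)=\varepsilon^2\,\partial^2\Phi(x)[\hat e_k^q,H(\hat z_k+\hat e_k^q)]+O(C_T\varepsilon^3).$$
Next,
$$\Phi(z_{k+1})-\Phi(z_k)=-\alpha\,\partial\Phi(z_k)\bar g_k+\tfrac{\alpha^2}2\,\partial^2\Phi(z_k)[\bar g_k,\bar g_k]+O(\alpha^3).$$
Also $\mathbb E[\bar g_k\bar g_k^\top\mid\mathcal F_k]=\Sigma/Q+O(C_T\varepsilon)$. Since $\alpha/\varepsilon^2\to\kappa^2$, the conditional mean of this increment is
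$$\alpha\varepsilon^2\Big(\kappa^2b_0(x)+\frac1Q\sum_q\partial^2\Phi(x)[\hat e_k^q,H(\hat z_k+\hat e_k^q)]+o(1)\Big).$$

Average over the epoch. Because $u$ represents it, replacing $\hat e_k^q$ by $e_x^q(u_k)$ costs $o(1)$ in $L^2$. By (10), $\hat z_k$ differs from the solution of (9), started at tick $jn$, by $(I-\alpha H)^{k-jn}\Pi r_j+o(1)$. The average size of the first term is at most $C|r_j|/T$. This proves the first bound.

For the second, the martingale terms $-\frac\alpha Q\sum_q\partial\Phi(z_k)\mathbf G_{v_k^q}\nu(\xi_k^q)$ sum to $-\alpha P\mathbf G_x\sum_k\bar\nu_k$ up to $C_T\sqrt\alpha\,\varepsilon\le C_T\varepsilon^2$. All other terms sum to at most $C_T\varepsilon^2$. ∎

### A.4 Proof of Theorem 4.1

**(a)** Put $\rho^\alpha=J\Delta$. A bounded time interval contains $O(\varepsilon^{-2})$ epochs. Apply Lemma A.3 with $p>20$ and a union bound. With probability tending to one, every such epoch $j<J$ satisfies
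$$|r_{j+1}|\le\varepsilon^{-0.1},\qquad\max_k|z_k-X_j|\le\sqrt\varepsilon .$$
On this event all snapshots are within $\sqrt\varepsilon+C\alpha K$ of $X_j$, so the cutoff is not seen. The run can then stop only because $X_J\in\Gamma\setminus\mathcal C$. The loss bound follows from $f(v)-f(X_j)=O(|v-X_j|^2)$ with $T$ fixed, since $f$ is constant on $\Gamma$.

All estimates are uniform over schedulers. We may therefore let $T\to\infty$ and $\delta\to0$ slowly enough that they remain valid and $\Delta\to0$. Lemmas A.2, A.4 and A.5 give
$$\sup_j\|\mathbf 1_j\operatorname{dist}(b_j,\mathcal D(X_j))\|_2\to0 .$$
Let $b'_j$ be the nearest point to $b_j$ in $\mathcal D(X_j)$. Up to an error that vanishes locally uniformly in probability,
$$X_{j\wedge J}=x_0+\sum_{i<j\wedge J}\Delta\,b'_i+\sum_{i<j\wedge J}m_i .$$

The interpolations of the first sum are uniformly Lipschitz. By Lemma A.5, $\|\mathbf 1_im_i\|_4\le C\sqrt\Delta$, and the conditional covariance of $m_i$ is $\Delta\big(\frac{\kappa^2}QP\Sigma P(X_i)+o(1)\big)$ in $L^1$. Burkholder's inequality and Kolmogorov's criterion make the interpolations of the second sum tight. By uniform integrability, their limits are continuous martingales with the stated bracket.

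Let $L$ be the limit of the first sum along a jointly convergent subsequence. By continuity of $h$,
$$\langle\theta,L(t)-L(s)\rangle\le\int_{s\wedge\rho}^{t\wedge\rho}h(X(\tau),\theta)\,d\tau\qquad(s<t).$$
Differentiating for a countable dense set of $\theta$ gives $\dot L\in\mathcal D(X)$ almost everywhere before $\rho$. Finally, $X_{J-1}\in\mathcal C$ and $X_J\in\Gamma\setminus\mathcal C$ give $X(\rho)\in\partial\mathcal C$.

**(b)** Take $\mathcal C$ to be a compact neighborhood of the path in $\Gamma$, and put $\gamma_j=\gamma(j\Delta)$. Since $\mathcal D$ is convex-valued and Lipschitz, $(\gamma_{j+1}-\gamma_j)/\Delta$ is within $C\Delta$ of some $b\in\mathcal D(\gamma_j)$. In epoch $j$, take the control that Lemma A.2(2) provides for $(\gamma_j,b)$, and implement it by Lemma A.4. Lemmas A.2(3) and A.5 give, on $\{j<J\}$,
$$\big|b_j-(\gamma_{j+1}-\gamma_j)/\Delta\big|\le C|X_j-\gamma_j|+o(1),$$
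with the last term small in $L^2$ uniformly in $j$. The martingale part vanishes because $\kappa P\Sigma=0$. Gronwall's inequality gives $\max_{j\le J\wedge(t_1/\Delta)}|X_j-\gamma_j|\to0$ in probability. In particular, the probability of stopping before $t_1$ tends to zero.

**(c)** Take finite nets of $\mathcal C$ with mesh tending to zero. In epoch $j$, let $x'$ be a net point nearest to $X_j$, and implement the control provided for $(x',b(j\Delta,x'))$. Then $b_j=b(j\Delta,X_j)+o(1)$ in $L^2$ on $\{j<J\}$. Pass to the limit as in (a). ∎

## Appendix B: Threshold, Steering and Generalization

### B.1 Two Facts about $\mathcal D$

**Open-loop velocities.** Let $\varphi_0$ be the pattern that is uniform on $\mathcal S$ for every $\xi$. It lies in the relative interior of $\Psi$, and $B_x\varphi_0=0$ on $\Gamma$ because $\mathbb E\,G=0$ there. Let $\Psi_0=\{\chi:\varphi_0\pm\chi\in\Psi\}$. Then $B_x\Psi_0$ is a neighborhood of $0$ in $E(x)$. Define
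$$\Lambda(x)=\operatorname{conv}\big\{-\tfrac12P\,\nabla^3f[B_x\chi,B_x\chi]:\ \chi\in\Psi_0\big\}.$$

Independently in each cell, draw $\chi$ from a fixed law on $\Psi_0$ together with a fair sign. Use $\varphi^q=\psi^q=\varphi_0\pm\chi$ on all workers, so that $e^q_x=\pm cB_x\chi$. In the cell problem the sign is independent of the current state, so the term of $\beta_x$ linear in the state has mean zero. By (2), these controls attain every mean velocity in $\kappa^2b_0+c^2\Lambda$.

By the proof of Lemma A.2, they attain the same velocities in (9) up to $C\sqrt\delta+o(1)$. They can be drawn before training. Lemma A.2(1) also gives
$$\kappa^2b_0(x)+c^2\Lambda(x)\subset\mathcal D(x).\tag{12}$$

**A formula for $h$.** Suppose that $P\Sigma=0$, and put $y^q=\zeta+e_x^q(u)$. By Itô's formula, the drift of $\frac12\partial^2\Phi[\zeta,\zeta]$ under (4) is $\kappa^2b_0-\partial^2\Phi[\zeta,H\bar y]$. Its mean time average is $O(1/T)$. Subtracting it from $\beta_x$ leaves $Q^{-1}\sum_q\partial^2\Phi[y^q,Hy^q]$. By (2),
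$$h(x,\theta)=\lim_{T\to\infty}\sup_u\ -\frac1{2QT}\sum_q\mathbb E\int_0^T\nabla^3f[P\theta,y_t^q,y_t^q]\,dt.\tag{13}$$
Under label noise, $E(x)$ contains $\operatorname{range}\Sigma$, which is the normal space. Hence $y^q\in E(x)$.

### B.2 Proof of Theorem 4.2

(a) Here $c=0$ and $\kappa=1$, so $\beta_x\equiv b_0(x)$ and $\mathcal D(x)=\{b_0(x)\}$. By Theorem 4.1(a), every limit solves the martingale problem of (6) until it reaches $\partial\mathcal C$. The coefficients are smooth, so its law up to that time is unique. Since the solution exists for all time, we conclude by letting $\mathcal C$ exhaust $\Gamma$.

(b) By (2), $b_0=-\frac{\sigma^2}{4Q}\sum_iP\nabla^3f[y_i,y_i]$ for an orthonormal basis $y_i$ of the normal space. If $b_0\ne0$, some term is nonzero. Thus $\Lambda(x)$ contains both $0$ and a nonzero vector, and (12) applies. ∎

### B.3 Proof of Theorem 4.3

(a) The support function of $\Lambda(x)$ at a unit tangent vector $\theta$ is
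$$\max_{\chi\in\Psi_0}-\tfrac12\nabla^3f[\theta,B_x\chi,B_x\chi].$$
It is continuous in $(x,\theta)$ and positive at steerable points. So it is at least some $r>0$ on $\mathcal C_0$, and there $\Lambda(x)$ contains the tangent ball of radius $r$.

Choose $C_0\ge1$ with $|b_0|\le C_0^2r/2$ on $\mathcal C_0$. If $c\ge C_0\kappa$, then $c\ge\frac12$ and $\kappa^2|b_0|\le c^2r/2$. Hence $\kappa^2b_0+c^2\Lambda$ contains the tangent ball of radius $V=r/8$.

Repeat the proof of Theorem 4.1(b), with target $P(\gamma_j)(\gamma_{j+1}-\gamma_j)/\Delta$ and the controls of B.1. The target has length at most $V$ and differs from the difference quotient by $O(\Delta)$. The resulting schedules are open-loop by Lemma A.4.

(b) Some tangent $\theta\ne0$ has $\nabla^3f[\theta,y,y]\ge0$ for all $y\in E(x)$. Then $h(x,\theta)\le0$ by (13).

(c) Consecutive suffixes differ in one coordinate, and each coordinate is nonzero in some $G(x,\xi)$. So $E(x)=\mathbb R^d$. Given a tangent $\theta\ne0$, choose a tangent $\theta'$ with $y=\mathrm{II}(\theta,\theta')\ne0$. Extend $\theta'$ to a tangent field and differentiate $H\theta'=0$ along $\theta$. This gives $\nabla^3f[\theta,\theta']=-Hy$. Therefore
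$$\nabla^3f[\theta,\theta'+sy,\theta'+sy]=-2s\,y^\top Hy+O(s^2),$$
which is negative for small $s>0$. ∎

### B.4 Proof of (7)

Identify the normal line with $\mathbb R$. With atomic writes $B_x\Psi$ lies in this line. It is symmetric, because exchanging the empty and the full set changes the sign of $B_x\varphi$.

By (13), $\mathcal D=-\frac12\nabla_\Gamma\lambda\cdot[0,R]$, where $R$ is the largest long-run mean of $Q^{-1}\sum_q(y^q)^2$. The value $0$ is attained by $e^q=0$. Since $\dot\zeta=-\lambda\bar y$, the product $\zeta\bar y$ has long-run mean zero. Moreover,
$$Q^{-1}\sum_q(y^q)^2=Q^{-1}\sum_q(e^q)^2+2\zeta\bar y-\zeta^2 .$$
The root mean square of the $e^q$ is at most $\varrho$ for $Q=1$, and at most $2\varrho$ in general. This gives the upper bounds on $R$.

For $Q=1$, equality follows from (12). For even $Q$, take $B_x\varphi^q=-B_x\psi^q=\pm\varrho$, with each sign on half of the workers. Then $e^q=\pm2\varrho$ and $\zeta=0$. ∎

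### B.5 Proof of Theorem 6.1

Write $\bar A=[A,-A]$, and read products and quotients of vectors entrywise. Then $\Gamma=\{x>0:\bar Ax^2=Aw^*\}$. This is a smooth manifold of codimension $m$, with normal space $x\cdot\operatorname{range}\bar A^\top$. It is convex in the coordinates $\vartheta=x^2$. The noise is label noise, and $\operatorname{tr}H=\frac4m\langle a,\vartheta\rangle$, where $a_j>0$ is the squared norm of column $j$ of $\bar A$.

(a) Equation (6) is the gradient flow $\dot X=b_0(X)$. Its convergence is due to Li et al. (2022). We recall the mirror-flow argument. Along the flow,
$$\tfrac{d}{dt}\log\vartheta\in-c_1a+\operatorname{range}\bar A^\top$$
for a constant $c_1>0$. Thus $\vartheta(t)$ is the minimizer of the strictly convex function
$$\sum_j\vartheta_j\Big(\log\frac{\vartheta_j}{\vartheta_j(0)}-1\Big)+c_1t\,\langle a,\vartheta\rangle\qquad\text{on }\{\vartheta\ge0:\bar A\vartheta=Aw^*\}.$$
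This minimizer is positive and continuous in $t$, so the flow exists in $\Gamma$ for all time. The first sum is bounded below, so $\langle a,\vartheta(t)\rangle$ is within $O(1/t)$ of its minimum. Every limit point of the predictor therefore minimizes the weighted $\ell_1$ norm, and so equals $w^*$. Now apply Theorem 4.2(a).

(b) We check Theorem 4.3(c) at every point of $\Gamma$. All $\Sigma_{ii}$ are positive, because $x>0$ and no column of $A$ vanishes.

Suppose that $\mathrm{II}(\theta,\cdot)=0$ for a tangent $\theta$. Differentiating the constraint twice gives $\bar A(\theta\theta')=0$ for all tangent $\theta'$. The tangent vectors are the $y/x$ with $y\in\ker\bar A$. So multiplication by $s=\theta/x$ preserves $\ker\bar A$.

If $y$ is a nonzero kernel vector of minimal support, then $sy$ is a multiple of $y$, so $s$ is constant on that support. Any $m+1$ columns of $A$ form such a support, and so does each pair $A^j,-A^j$. Hence $s$ is constant. Tangency now gives $0=\bar A(x\theta)=s\,Aw^*$, so $\theta=0$. Thus every point of $\Gamma$ is steerable.

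Choose $x^\circ\in\Gamma$ with $w(x^\circ)=w^\circ$, and join $x_0$ to it by a segment in the coordinates $\vartheta$. Let $L$ be the length of this curve, and let $C_0,V$ be given by Theorem 4.3(a) for it. Choose $C\ge C_0$ with $V(1+C)^2t>L$.

Let the schedule use only delays up to $\lceil C/\sqrt\alpha\rceil\le U$. For this delay bound $\varepsilon^2\sim(1+C)^2\alpha$, so tick $\lfloor t/\alpha^2\rfloor$ corresponds to slow time $(1+C)^2t+o(1)$. Apply Theorem 4.3(a) to the path that traverses the curve at speed $V$ and then rests at $x^\circ$. The training loss is $O(\varepsilon^2)=O(\alpha)$ by Theorem 4.1(a). ∎
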